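# High-dimensional ℓ₂ recovery in noise: Bounded-degree measurements and a log-star threshold for stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of a $k$-sparse vector $\beta^*\in\mathbb R^p$ from $n$ noisy linear measurements, using a matrix with at most $d$ non-zero entries per column. Omidiran and Wainwright observed that bounded degree rules out exact support recovery at a fixed signal-to-noise ratio, and asked what such designs can achieve under $\ell_2$ loss. We show that for polynomial sparsity, $\ell_2$ loss is by far the more demanding criterion. If $n=k^{1+o(1)}$ and $d$ is bounded, then every design, random or deterministic, and every estimator amplify the noise by more than any power of $p$. The optimal exponent is an iterated logarithm, with the number of iterations proportional to $d$. In particular, with $n=\Theta(k\log p)$ measurements, $\Theta(\log^*p)$ non-zeros per column are necessary and sufficient for polynomial noise amplification. The matching design has a polynomial-time decoder.

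## 1 Introduction

Sparse measurement matrices are cheap to store and to apply, and it is natural to ask what they cost statistically. Omidiran and Wainwright [14] proved that the Lasso retains its sample complexity $2k\log(p-k)$ when a Gaussian matrix is thinned to a slowly vanishing density. They also noted a limit to such thinning: at a fixed signal-to-noise ratio, exact support recovery requires the number of non-zeros per column to diverge. Their paper closes by pointing to structured designs, such as LDPC and expander matrices, and asking about the trade-off between measurement sparsity and $\ell_2$ error. Information-theoretic analyses of measurement sparsity [4, 16] have concentrated on support recovery with i.i.d. ensembles.

Past work gives some reason for optimism about bounded degree. Without noise, $O(k)$ measurements of bounded degree recover any fixed $k$-sparse vector with high probability, by peeling [1, 8, 11]. With noise and a known support, Price [15] obtained an $\ell_2$ error of the order of the noise with the same resources. For unknown supports, the stable recovery schemes of [7, 12] use polylogarithmic degree. The classical lower bounds on degree concern restricted isometries [13] and, as noted in [12], do not address a random design that need only succeed on each fixed signal. Recent lower bounds in that setting [2, 9] concern the conditioning of random column subsets, and assume an overlap condition on the matrix.

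In this paper we prove a lower bound that assumes no structure in the design, and holds even when the estimator may lose any polynomial factor. The obstruction is a cascade. A coefficient that is too small to be located cannot be subtracted from the rows it shares with other coefficients. In those rows it acts as noise of its own magnitude, which prevents a larger coefficient from being located, and so on. We show that every low-degree design suffers long cascades, and we construct a hierarchical design that limits them. Section 2 states the results, and Sections 3 and 4 prove the lower and upper bounds.

**Notation:** Logarithms are natural. We write $\log^{(r)}$ for the $r$-fold iterate of $x\mapsto\max\{1,\log x\}$, and $\log^*x$ for the least $r\ge1$ with $\log^{(r)}x=1$. Entropy, differential entropy and mutual information are $H$, $h$ and $I$. Throughout, $L:=\log p$.

## 2 Problem set-up and main results

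### 2.1 Problem formulation

Let $\beta^*\in\mathbb R^p$ have at most $k$ non-zero entries, where $p^\alpha\le k\le p^{1-\alpha}$ for a fixed $\alpha\in(0,\frac12]$. We observe
$$Y=X\beta^*+W,\qquad W\sim N(0,\sigma^2I_n),\qquad 3k\le n\le p .$$
A *design of degree $d$* is a random matrix $X\in[-1,1]^{n\times p}$, independent of $W$, with at most $d$ non-zero entries in each column. Its distribution is otherwise arbitrary, so deterministic matrices are included. Estimators know $X$ and $\sigma$.

The *noise amplification* $\mathcal A(n,p,k,d)$ is the infimum of all $A$ for which some design of degree $d$ and some estimator satisfy
$$\mathbb P\big[\|\widehat\beta-\beta^*\|_2\le A\sigma\big]\ge\tfrac12\qquad\text{for every $k$-sparse }\beta^* .$$
The signal is fixed before $X$ is drawn. By scaling, $\mathcal A$ does not depend on $\sigma$. The sample size enters our results through the control parameter
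$$\xi:=\frac{\log p}{\log(n/k)} ,$$
which diverges exactly when $n=k^{1+o(1)}$.

### 2.2 Statement of main results

The constants $C_1,C_2$ below depend only on $\alpha$.

**Theorem 1.** *If $K\ge1$ and $\log^{(d)}\xi\ge C_1d^4K$, then $\mathcal A(n,p,k,d)\ge p^K$.*

**Theorem 2.** *Let $n\ge C_2k$ and let $p$ be sufficiently large. For every $r\ge1$ there are a design of degree $11r$ and a polynomial-time estimator such that, for every $k$-sparse $\beta^*$,*
$$\|\widehat\beta-\beta^*\|_2\le\sigma\,p^{C_2\log^{(r)}\xi}$$
*with probability $1-O(k^{-1/2})$.*

**Corollary 1.** *Fix $K\ge C_2$ and let $n\ge C_2k$. As $\xi\to\infty$, the least degree $d^*$ for which $\mathcal A\le p^K$ satisfies*
$$(1-o(1))\log^*\xi\;\le\;d^*\;\le\;11\log^*\xi .$$

Indeed, by Theorem 1, $\mathcal A\le p^K$ forces $\log^*\xi\le d+\log^*(C_1d^4(K+1))$. The upper bound is Theorem 2 with $r=\log^*\xi$.

**Remarks:**

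(a) At the sample size $n=\Theta(k\log p)$ of [14], we have $d^*=\Theta(\log^*p)$. For fixed $d\ge11$ and large $p$,
$$c_{\alpha,d}\log^{(d+1)}p\;\le\;\frac{\log\mathcal A}{\log p}\;\le\;C_2\log^{(\lfloor d/11\rfloor+1)}p .$$

(b) After rescaling, the proof of Theorem 1 gives the following statement. Fix $d$ and $K$, and let $n=k^{1+o(1)}$. Even when $\|\beta^*\|_\infty\le1$ and $\sigma=p^{-K}$, every estimator has a signal on which it errs by at least $1/(8d)$ in some coordinate, with probability at least $2/3$ for large $p$.

(c) The proof uses the degree bound on only half of the columns, so Theorem 1 also covers *average* degree $d/2$. Polynomially large entries change $\mathcal A$ by only a polynomial factor.

(d) Bakshi et al. [1] state an error bound proportional to the noise, in a model where the signal also has a random tail. Theorem 1 shows that when the tail is absent, no such bound can hold at bounded degree uniformly over $k$-sparse signals.

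(e) Support recovery behaves differently, because a lower bound on $\beta_{\min}:=\min\{|\beta^*_j|:\beta^*_j\ne0\}$ prevents a cascade from starting. The following fact, in the spirit of [1, 11], is proved in Appendix C.

**Proposition 1.** *If $n\ge C_2k$, there is a design of degree $9$ that recovers the signed support with probability $1-o(1)$ whenever $\beta_{\min}\ge p^{10}\sigma$.*

Consequently Theorem 1 cannot be obtained from the usual priors, whose non-zero entries all have the same magnitude.

## 3 Proof of Theorem 1

We use a prior with geometrically spaced magnitudes. Such signals were used by Do Ba et al. [5] to bound the number of measurements, by decoding the scales one after another. Here each scale serves to conceal the next one.

### 3.1 High-level overview of proof

**Parameters.** Take $\sigma=1$, and put $D=p/k$ and $R=10d^2$. Let $\nu_d=12/\alpha$, and for $i=d-1,\dots,0$ let
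$$T_i=\lceil7d^3(K+3)\nu_{i+1}\rceil,\qquad \nu_i=7d^3R^{T_i+1}\nu_{i+1}.$$
Set $u_i=p^{1/\nu_i}$ for $0\le i\le d$.

With $\Lambda=100d^4K$ we have $\nu_i\le e^{\Lambda\nu_{i+1}}$, so $z_i=2\Lambda\nu_i$ satisfies $z_i\le e^{z_{i+1}}$. If $C_1\ge2400/\alpha$, the hypothesis therefore gives $\nu_0^2\le e^{z_1}\le\xi\le L$. Hence
$$u_i\ge\max\{n/k,L\},\qquad T_i\le\log L,\qquad \log L\ge C_1d^4K .$$
By enlarging $C_1$ we may assume that $p$ is large, and that all factors of size $e^{O(d^3)}$ below are at most $L$.

For an index $i\in\{0,\dots,d-1\}$, abbreviate $u=u_i$, $v=u_{i+1}$, $T=T_i$, and define
$$\Gamma=u^{R^{T+1}}=v^{1/(7d^3)},\qquad A_t=p^{K+1}\Gamma^{t-T}\quad(-1\le t\le T).$$
Then $v\le p^{\alpha/12}$ and $A_{-1}\le p^{-2}$.

**The prior.** For each $i$ let
$$\beta^{[i]}=\beta^{\rm top}+\sum_{t=0}^{T-1}\sum_{s=1}^d\beta^{t,s}.$$
All entries of all summands are independent, and each is non-zero with probability $\pi=1/(uD)$. A non-zero entry of $\beta^{\rm top}$ equals $A_T$. A non-zero entry of $\beta^{t,s}$ is uniform on $[-uA_t,uA_t]$.

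Let $\beta^*=\sum_i\beta^{[i]}$, with independent terms. This prior does not depend on $X$. It satisfies $\|\beta^*\|_\infty\le2dp^{K+1}$, and it is $k$-sparse with probability $1-o(1)$ by Markov's inequality. By averaging, it suffices to prove, for every fixed $X$ and every estimator, that
$$\mathbb P\big[\|\widehat\beta-\beta^*\|_\infty<p^{K+1}/4\big]\le\tfrac14+o(1).\tag{1}$$

Round the columns of degree at most $d$ towards zero, to multiples of $1/P$ with $P=\lceil p^{K+3}\rceil$. This moves $X\beta^*$ by $o(1)$ in norm. It therefore changes the law of $(\beta^*,Y)$ by $o(1)$ in total variation, and we work with the rounded matrix.

**Blocks.** Some rows of a design may always occur together. The first lemma groups such rows into blocks, so that distinct blocks seldom occur together.

**Lemma 1 (Block structure).** *For some $i\in\{0,\dots,d-1\}$ there are a set $\mathcal C$ of at least $p/u$ columns and a set $\mathcal B$ of at most $u^2k$ blocks. Each block $b$ has a colour in $\{1,\dots,d\}$, a non-empty set $\mathcal C_b\subseteq\mathcal C$, and vectors $x_{j,b}\in\mathbb R^n$ for $j\in\mathcal C_b$, such that:*

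*(a) Blocks of the same colour have disjoint column sets, and $X_j=\sum_{b:\,j\in\mathcal C_b}x_{j,b}$ for $j\in\mathcal C$.*

*(b) $|\mathcal C_b|\le D$, and $|\mathcal C_b\cap\mathcal C_{b'}|\le D/v$ for $b\ne b'$.*

*(c) The span of the vectors of $b$ has dimension $M_b\in[1,d]$. It has a basis of vectors of norm at most $\sqrt d$ in which every $x_{j,b}$ has coordinates in $[-1,1]$.*

*(d) There are disjoint sets $\mathcal C_{b,1},\dots,\mathcal C_{b,M_b}\subseteq\mathcal C_b$, each of size at least $D/u^5$, such that $|\det(x_{j_1,b},\dots,x_{j_{M_b},b})|\ge\frac14$ in these coordinates whenever $j_r\in\mathcal C_{b,r}$ for all $r$.*

We fix this $i$, and write vectors belonging to a block in its coordinates.

**Masks.** Put $U_0=\mathcal B$. Given $U_t$ with $t<T$, let $\mathcal E_{t,b,r}$ consist of the columns in $\mathcal C_{b,r}$ whose blocks other than $b$ all lie in $U_t$. A block $b$ of colour $s$ is placed in $U_{t+1}$ if the following three events occur.

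1. Each $\mathcal E_{t,b,r}$ contains exactly one column $J_{t,b,r}$ at which $\beta^{t,s}$ is non-zero. Let $a$ be the vector of these $M_b$ coefficients, and $\Phi$ the matrix of the corresponding vectors $x_{j,b}$.
2. The vector $G_{t,b}:=\Phi a$ lies in $[-A_t,A_t]^{M_b}$.
3. An auxiliary coin with success probability $|\det\Phi|/u$ succeeds.

We then call $((J_{t,b,r})_r,G_{t,b})$ the *level-$t$ mask* of $b$. Let $\mathcal E_T$ consist of the columns in $\mathcal C$ whose blocks all lie in $U_T$. Put $S=\mathcal E_T\cap\operatorname{supp}\beta^{\rm top}$ and $m=|S|$.

We reveal to the estimator the following side information $\mathcal R$:

- the sets $U_t$, the number $m$, and the vectors $\beta^{[i']}$ for $i'\ne i$;
- the entries of $\beta^{\rm top}$ outside $\mathcal E_T$;
- every entry $\beta_j^{t,s}$, unless $j\in\mathcal E_{t,b,r}$ for some $r$ and some $b\in U_{t+1}$ of colour $s$.

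**Lemma 2 (Control of the masks).** *With probability $1-o(1)$,*
$$|\mathcal E_{t,b,r}|\ge D/\Gamma\ \text{ for all }t,b,r,\qquad k/\Gamma\le m\le|\mathcal E_T|/D.\tag{2}$$
*Given $\mathcal R$, the set $S$, the columns $J_{t,b,r}$ and the vectors $G_{t,b}$ are mutually independent. They are uniform on the $m$-subsets of $\mathcal E_T$, on $\mathcal E_{t,b,r}$, and on $[-A_t,A_t]^{M_b}$, respectively.*

**The cascade.** Condition on a value of $\mathcal R$ satisfying (2). The *hidden columns* of level $T$ are those in $S$, and all their blocks are called *outer*. Let $B_t$ denote the set of outer blocks at level $t$. For $t=T-1,\dots,0$, the hidden columns of level $t$ are the $J_{t,b,r}$ with $b\in B_{t+1}$, counted with multiplicity. The outer blocks of $J_{t,b,r}$ are its blocks other than $b$. By construction $B_t\subseteq U_t$, so the required masks exist.

For $b\in B_t$, let $F_{t,b}$ be the sum of $a\,x_{j,b}$ over the hidden level-$t$ columns $j$ having $b$ as an outer block, where $a$ is the coefficient of that column. Introduce artificial independent vectors $G_{-1,b}$, uniform on $[-A_{-1},A_{-1}]^{M_b}$. Define
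$$G_{t-1}=(G_{t-1,b})_{b\in B_t},\qquad Y_t=(F_{t,b}+G_{t-1,b})_{b\in B_t},\qquad O_t=(B_{t'},Y_{t'})_{0\le t'\le t}.$$

**Lemma 3 (Control of the information).** *$I(S;O_T)\le2m\log v$.*

These lemmas imply (1). Summing all components of $Y_0,\dots,Y_T$ in $\mathbb R^n$ gives the contribution of the hidden columns to $X\beta^*$, plus $\sum_{b\in B_0}G_{-1,b}$. This last vector has norm at most $dp\cdot d^{3/2}p^{-2}=o(1)$. Given the sets $B_t$, the unused masks are independent of $(S,O_T)$ and have a known law. Thus $O_T$ and $\mathcal R$ suffice to simulate $Y$, with an error of $o(1)$ in the joint law of $(S,Y)$.

The entries of $\beta^{[i]}-\beta^{\rm top}$ are at most $2duA_{T-1}\le A_T/4$ in magnitude. An estimate as in (1) therefore determines $S$, by subtracting the revealed $\beta^{[i']}$ and thresholding. On the other hand, (2) gives $H(S)\ge m\log D\ge\alpha mL$, while Lemma 3 gives $I(S;O_T)\le\alpha mL/6$. By Fano's inequality, $S$ can be identified from $O_T$ with probability at most $1/4$. This proves (1).

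### 3.2 Proof of Lemma 1

Start with any $p/2$ or more columns of degree at most $d$. For each row and each $s\le d$, form a block of colour $s$ from the columns whose $s$-th non-zero entry lies in that row. Let $x_{j,b}$ consist of that single entry. Property (a) holds, and each colour has at most $n\le u_0k$ blocks.

*Merging.* Suppose that after $i$ merges each colour has at most $u_ik$ blocks. Call a pair of blocks *heavy* if they share more than $D/u_{i+1}$ columns. If at most half of the current columns belong to both blocks of some heavy pair, delete those columns and stop.

Otherwise, a fraction at least $1/d^2$ of the columns belong to heavy pairs with the same two colours. Keep only these columns. Replace the two colours by one, whose blocks are those heavy pairs, and add the corresponding vectors. The new colour has at most $p/(D/u_{i+1})=u_{i+1}k$ blocks.

The process stops after some number $i\le d-1$ of merges, with at least $p/(4d^{2d})\ge2p/u$ columns left. The vectors of each block are non-zero and are supported on a common set of at most $d$ rows. Split every block into pieces with at most $D$ columns. There are now at most $3duk\le u^2k$ blocks, and (b) holds.

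*Trimming.* This step is a form of outlier removal, as in [6]. Give each block a *frame*: a basis of the span of its vectors, chosen among them to have maximal volume. By Cramer's rule, all coordinates in this frame lie in $[-1,1]$. Partition $[-1,1]^{M_b}$ into cells of side $1/(4d\cdot d!)$. Apply the following operations as long as either is possible, discarding empty blocks.

- If a non-empty cell holds fewer than $D/u^5$ columns, delete these columns from $\mathcal C$.
- If no $M_b$ remaining vectors of $b$ have determinant at least $\frac12$ in absolute value, choose a new frame and partition for $b$.

A new frame has either smaller dimension or less than half the volume of the old one. Since entries are multiples of $1/P$, volumes lie between $P^{-d}$ and $d^{d/2}$. Each block therefore uses $O(d^2L^2)$ frames, each with $e^{O(d^3)}$ cells. The number of deleted columns is at most
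$$3duk\cdot e^{O(d^3)}L^2\cdot D/u^5\le p/u .$$

At termination, every block has $M_b$ vectors with determinant at least $\frac12$ in absolute value. Let $\mathcal C_{b,r}$ be the sets of columns in their cells. Moving these vectors within their cells changes the determinant by at most $\frac14$. In particular the cells are distinct, and (d) follows. ∎

### 3.3 Proof of Lemma 2

Given $U_t$, different blocks are tested on disjoint sets of level-$t$ variables, by Lemma 1(a). Given event 1, the columns $J_{t,b,r}$ are independent and uniform, and $\Phi a$ is uniform on $\Phi[-uA_t,uA_t]^{M_b}$. This set contains $[-A_t,A_t]^{M_b}$, because the absolute row sums of $\Phi^{-1}$ are at most $4\,d!\le u$.

On that cube, the density of $\Phi a$ times the coin probability is the constant $(2uA_t)^{-M_b}/u$. Hence events 2 and 3 together have conditional probability $u^{-M_b-1}$, whatever the columns are. Given both, $G_{t,b}$ is uniform and independent of the columns. Higher levels depend on level $t$ only through $U_{t+1}$, and $\beta^{\rm top}$ is independent of $\mathcal E_T$. This proves the distributional claim.

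For (2), put $\theta_t=u^{-R^t}$, and note that $\Gamma\ge u^7\theta_T^{-2d}$. We show inductively that, outside the failure events of earlier steps, blocks enter $U_t$ independently given $U_0,\dots,U_{t-1}$, each with probability at least $\theta_t$. This is trivial for $t=0$.

If it holds for $t<T$, then $\mathbb E|\mathcal E_{t,b,r}|\ge\theta_t^d|\mathcal C_{b,r}|$. The membership of a block $b'\ne b$ affects this count by at most $c_{b'}=|\mathcal C_{b,r}\cap\mathcal C_{b'}|$, and $\sum c_{b'}^2\le(D/v)\,d\,|\mathcal C_{b,r}|$. By the bounded differences inequality,
$$|\mathcal E_{t,b,r}|\ge\frac{\theta_t^dD}{2u^5}\ge\frac D\Gamma$$
except with probability $\exp(-\theta_t^{2d}v/(2du^5))\le e^{-v/\Gamma}\le e^{-L^2}$. This permits a union bound over $t,b,r$.

Each such set contains exactly one non-zero entry with probability at least $\pi|\mathcal E_{t,b,r}|/2$, since $(1-\pi)^D\ge\frac12$. So $b$ enters $U_{t+1}$ with probability at least
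$$\big(\theta_t^d/(4u^6)\big)^du^{-d-1}\ge\theta_t^{d^2}u^{-9d}\ge\theta_{t+1},$$
which completes the induction.

The same argument, using $|\mathcal C_b|\le D$, gives $|\mathcal E_T|\ge\theta_T^dp/(2u)$ except with probability $e^{-k/\Gamma}$. Then $m$ is binomial with mean $\pi|\mathcal E_T|\ge2k/\Gamma\to\infty$. It lies within a factor two of its mean with probability $1-o(1)$, which gives (2). ∎

### 3.4 Proof of Lemma 3

The value of a mask could be computed from the contributions of its columns to their outer blocks, if one knew which contributions belong to it. The next lemma, proved in Appendix B, shows that an unordered list of coarse contributions reveals very little.

**Lemma 4.** *Let $(V_l,\Theta_l)$, $l=1,\dots,N$, be independent pairs, where $\Theta_l$ is a subset of a finite set $\Omega$ with $|\Theta_l|\le q$. Let $\Pi$ be the multiset union of the $\Theta_l$. Suppose that, for all $l$ and all $\omega\ne\omega'$,*
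$$\mathbb P[\omega\in\Theta_l\mid V_l]\le\delta,\qquad\sum_{l'}\mathbb P[\omega,\omega'\in\Theta_{l'}]\le\delta .$$
*If $\lambda\in(0,1]$ and $2\delta\le\lambda^q$, then $I(V_1,\dots,V_N;\Pi)\le\lambda|\Omega|+q^2N$.*

Consider a hidden column $j=J_{t,b,r}$ with coefficient $a$. For each of its outer blocks $b'$, record a *token* $(r,b',\ell)$, where $\ell$ is $a\,x_{j,b'}/A_{t-1}$ rounded to an integer vector. Do the same at level $T$, with $r=1$. Let $\Pi_t$ be the multiset of level-$t$ tokens. It determines $B_t$ and has at most $Q:=d^{2T+1}m$ elements. Tokens lie in a set $\Omega$ with
$$|\Omega|\le d\,u^2k\,(2u\Gamma+3)^d\le m\Gamma^{4d}.$$

For $t\ge1$, condition on $B_t$ and apply Lemma 4 to the level-$(t-1)$ masks of the blocks $b\in B_t$. Here $V_b=G_{t-1,b}$, the set $\Theta_b$ consists of the tokens of that mask, and $q=d^2$. By Lemmas 1(b) and 2:

- Given $V_b$, a fixed token occurs in $\Theta_b$ with probability at most $(D/v)/(D/\Gamma)=\Gamma/v$.
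- Two distinct tokens with the same $r$ require a column lying in two specified blocks. There are at most $D/v$ such columns, each available to at most $d$ masks. The probabilities therefore sum to at most $d\Gamma/v$.
- Two tokens with different $r$ come from independent columns. The first has probability at most $\Gamma/v$. The probabilities of the second sum over $b$ to at most $dD\cdot\Gamma/D$.

So we may take $\delta=d\Gamma^2/v$. Since $v=\Gamma^{7d^3}$, the choice $\lambda=\Gamma^{-4d}$ is admissible, and
$$I(G_{t-1};\Pi_{t-1}\mid B_t)\le m+d^4Q.\tag{3}$$

Let $Z_t$ consist of $S$ and all masks used in the cascade at levels $t$ and above. Define
$$\Delta_t:=I(Z_t;O_t\mid\Pi_t),\qquad\Delta_{-1}:=0,$$
with $O_{-1}$ empty. For $t\ge1$ the pair $(G_{t-1},B_t)$ is a function of $Z_{t-1}$, so the chain rule and (3) give
$$I(G_{t-1};O_{t-1}\mid B_t)\le I(G_{t-1};\Pi_{t-1}\mid B_t)+I(G_{t-1},B_t;O_{t-1}\mid\Pi_{t-1})\le m+d^4Q+\Delta_{t-1}.$$
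For $t=0$ the left side is zero.

Given $B_t$, the pair $(G_{t-1},O_{t-1})$ is independent of $Z_t$. Also, $Y_t-G_{t-1}$ is a function of $Z_t$. Therefore
$$\begin{aligned}\Delta_t&=h(Y_t\mid O_{t-1},\Pi_t)-h(G_{t-1}\mid O_{t-1},B_t)\\&\le\big[h(Y_t\mid\Pi_t)-h(G_{t-1}\mid B_t)\big]+I(G_{t-1};O_{t-1}\mid B_t).\end{aligned}$$
If block $b$ appears in $n_b$ tokens of $\Pi_t$, then $\Pi_t$ confines the $b$-component of $Y_t$ to a cube of half-side $(1+n_b)A_{t-1}$. Since $G_{t-1,b}$ is uniform on a cube of half-side $A_{t-1}$, the bracket is at most $\mathbb E\sum_bM_b\log(1+n_b)\le dQ$.

It follows that $\Delta_t\le\Delta_{t-1}+3d^4Q$. As $\log v=7d^3R^{T+1}\log u$, we obtain
$$\Delta_T\le3(T+1)d^{2T+5}m\le m\log v .$$
Finally, $\Pi_T$ has at most $dm$ elements, so
$$H(\Pi_T)\le\log\binom{|\Omega|+dm}{dm}\le5d^2m\log\Gamma\le m\log v .$$
Hence $I(S;O_T)\le H(\Pi_T)+\Delta_T\le2m\log v$. ∎

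## 4 Proof of Theorem 2

### 4.1 High-level overview of proof

Our building block is a real-valued invertible Bloom lookup table [1, 8], decoded by parallel peeling [10]. Each round of peeling multiplies the noise by a power of the number of possible identities of a coefficient. We therefore perform most rounds inside small clusters, using short temporary names. Larger clusters then have so little left to decode that few rounds suffice. The notation of this section is independent of Section 3.

**Sketches.** Suppose that each column $j$ has a *name* $a(j)\in\{1,\dots,N\}$ and a weight $w_j\in[0,1]$. The *table* of a set of columns assigns to each name $a$ the sum of $\beta^*_j(1,w_j)$ over its columns of that name.

An *$(N,B)$-sketch* has three arrays of $B$ cells, with three rows per cell. Each name $a$ independently chooses a uniform cell in each array and a uniform $z(a)\in[0,1]$. Column $j$ has entries $(1,w_j,z(a(j)))$ in each of the three cells of its name.

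**Lemma 5 (Peeling).** *Let $N\ge6$ and $\rho\le1/100$, and put*
$$s=1+\Big\lceil\frac{4\log N}{\log(1/\rho)}\Big\rceil,\qquad\ell=\lceil\log_{3/2}s\rceil .$$
*Fix a set of at most $\rho B$ columns with distinct names. With probability at least $1-1/B-15/N$, the following holds for every $\tau>0$. From their sketch, perturbed arbitrarily by at most $\tau$ per row, a polynomial-time decoder finds their table with entrywise error at most $N^{6\ell}\tau$.*

See Appendix C for the proof.

**The design.** Round $k$ up to a power of two, keeping $\xi$ unchanged. Fix a set of exactly $k$ columns containing the support, and call them *items*. Put $y_i=\log^{(i)}\xi$. We may assume that $r=1$ or $y_r\ge3$, since decreasing $r$ to achieve this changes $y_r$ by a bounded factor.

Let $k_r=k$, and for $i<r$ let $k_i$ be the largest power of two not exceeding $k^{1/y_i^2}$. Then $k_1\to\infty$ and $k_i\ge k_{i-1}^{10}$. Assign each column independently and uniformly to one of $k/k_1$ clusters of level 1. Group the clusters into a tree, in which a level-$i$ cluster has $k_i/k_{i-1}$ children.

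For $i<r$ put $N_i=k_i^3$, and give every column an independent uniform name $a_i(j)\in\{1,\dots,N_i\}$. Put $N_r=p^3$ and $a_r(j)=j$. All names are stored in the single weight
$$w_j=\sum_{i=1}^ra_i(j)N_i^{-2}\in[0,1].$$
Since $N_{i+1}\ge N_i^{10}$, successive rounding recovers $a_1(j),\dots,a_i(j)$ from any number within $N_i^{-2}/4$ of $w_j$.

Each level-$i$ cluster receives an independent $(N_i,B_i)$-sketch of its columns, using the names $a_i$, where
$$\rho_1=\frac{100k}n,\quad B_1=\Big\lceil\frac{2k_1}{\rho_1}\Big\rceil,\qquad\rho_i=k_{i-1}^{-1/8},\quad B_i=\big\lceil2k_ik_{i-1}^{-1/8}\big\rceil\quad(i\ge2).$$
For $i\ge2$, each child of the cluster also receives two *check rows*. In these its columns have entries $z'(a_i(j))\,(1,w_j)$, where the $z'(a)$ are fresh uniform variables on $[0,1]$ belonging to the parent.

The degree is at most $11r$. The number of rows is at most $n/5+9k+o(k)\le n$.

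Condition on $W$, and assume that $\|W\|_\infty\le\tau_0:=2\sigma\sqrt L$, which fails with probability $O(1/p)$. Let $\ell_i$ be the value of $\ell$ in Lemma 5 for $(N_i,\rho_i)$, and put $\tau_i=N_i^{8+6\ell_i}\tau_{i-1}$. A level-$i$ cluster *succeeds* if it holds at most $2k_i$ items, these have distinct names $a_i$, and the decoder finds its table with entrywise error at most $\tau_i$.

**Lemma 6.** *There is a polynomial-time decoder for which each level-$i$ cluster fails with probability at most $k_i^{-1/2}$.*

The root table lists the coefficients of $\beta^*$, so success at the root gives $\|\widehat\beta-\beta^*\|_2\le\sqrt p\,\tau_r$. The parameter $s$ is $O(\xi)$ at level 1 and $O(y_{i-1}^2)$ at level $i\ge2$. Thus $\ell_i=O(y_i)$ for every $i$. Since $\log N_i\le3L/y_i^2$ for $i<r$,
$$\log\frac{\tau_r}{\tau_0}=O\Big(L\sum_{i<r}\frac1{y_i}+Ly_r\Big)=O(Ly_r),$$
with constants depending only on $\alpha$. This proves Theorem 2.

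### 4.2 Proof of Lemma 6

A level-$i$ cluster holds more than $2k_i$ items, or two items with the same name, with probability $O(1/k_i)$. For $i=1$ the claim then follows from Lemma 5. For $i\ge2$, put $\tau=\tau_{i-1}$ and decode in three steps.

*Renaming.* For each entry $(e_1,e_2)$ of a child's estimated table, read a name $a_i$ from $e_2/e_1$, choosing arbitrarily if this is impossible. Summing the entries by their new names estimates the child's table with respect to $a_i$.

Suppose that the child succeeded. An item with $|\beta^*_j|\ge10N_i^2\tau$ is renamed correctly, because
$$|e_2/e_1-w_j|\le\frac{2\tau}{|\beta_j^*|-\tau}<\frac{1}{4N_i^{2}}.$$
All other entries, true or estimated, are at most $11N_i^2\tau$ in magnitude. The errors in the renamed table thus sum to at most $22N_{i-1}N_i^2\tau\le N_i^3\tau/2$ in each coordinate.

*Checking.* Accept a child if its renamed table predicts both check rows to within $N_i^3\tau$. Every successful child is accepted. The renamed table is independent of $z'$, so a table with an error exceeding $N_i^5\tau$ is accepted with probability at most $2N_i^{-2}$. Except with probability $O(1/k_i)$, all accepted tables are therefore accurate to $N_i^5\tau$.

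*Peeling.* Subtract the accepted tables from the cluster's sketch. What remains is the sketch of the items in rejected children, perturbed by at most $\tau_0+k_iN_i^6\tau\le N_i^7\tau$ per row. The set of these items is independent of the randomness of this sketch. If it has size at most $\rho_iB_i$, apply Lemma 5 and add back the accepted tables. The resulting error is at most $\tau_i$.

It remains to bound the number $Z$ of items in failed children. By the Cauchy–Schwarz inequality and induction,
$$\mathbb EZ\le\frac{k_i}{k_{i-1}}\Big[(k_{i-1}^2+k_{i-1})\,k_{i-1}^{-1/2}\Big]^{1/2}\le\tfrac32k_ik_{i-1}^{-1/4}.$$
A child with more than $2k_{i-1}$ items always fails. Hence resampling the assignment and names of one item changes $Z$ by at most $4k_{i-1}+2$, and changes it at all with probability at most $2k_i/k$. Resampling the sketches and checks internal to one child changes $Z$ by at most $2k_{i-1}$.

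The Efron–Stein inequality gives $\operatorname{var}Z=O(k_ik_{i-1}^2)$. By Chebyshev's inequality, $Z\le2k_ik_{i-1}^{-1/4}\le\rho_iB_i$ except with probability $O(k_{i-1}^{5/2}/k_i)$. All failure probabilities together amount to $O(k_i^{-3/4})\le k_i^{-1/2}$. ∎

## 5 Discussion

Replacing support recovery by $\ell_2$ loss does not allow the sparsification of [14] to be carried down to bounded degree. For polynomial sparsity and $k^{1+o(1)}$ measurements, bounded degree suffices without noise, with a known support, or with a polynomially large minimum coefficient. Without these aids, polynomial stability requires degree $\Theta(\log^*\xi)$.

The constant in Corollary 1 is determined only up to a factor of 11. Our lower bound uses the assumption that $p/k$ is polynomially large, and says nothing about the linear regime $k=\Theta(p)$. The design of Theorem 2 shows that the iterated logarithm cannot be removed from the lower bound, but its polynomial losses make it unsuitable for practical use.

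## A Standard results

We use the following facts; see [3].

- *Bounded differences.* If a function $f$ of independent variables changes by at most $c_l$ when the $l$-th variable changes, then $\mathbb P[f\le\mathbb Ef-t]\le\exp(-2t^2/\sum_lc_l^2)$.
- *Efron–Stein.* If $f^{(l)}$ is obtained by resampling the $l$-th variable, then $\operatorname{var}f\le\frac12\sum_l\mathbb E(f-f^{(l)})^2$.
- *Fano.* If $S$ is uniform on a finite set, any guess based on $O$ is correct with probability at most $(I(S;O)+\log2)/H(S)$.
- *Donsker–Varadhan.* For probability measures $\mu,\mu'$ and $f\ge0$, the relative entropy satisfies $\mathrm{KL}(\mu\|\mu')\ge\mathbb E_\mu\log f-\log\mathbb E_{\mu'}f$.

## B Proof of Lemma 4

Let $\Pi_\omega$ be the multiplicity of $\omega$ in $\Pi$. Put $\lambda_\omega=\lambda+\mathbb E\Pi_\omega$, and for $\Theta\subseteq\Omega$ define
$$f(\Theta,\Pi)=\prod_{\omega\in\Theta}\frac{\Pi_\omega}{\lambda_\omega}.$$
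Bound $H(\Pi)$ by its cross-entropy against independent Poisson variables with means $\lambda_\omega$. Since $\log x!\le x\log x$,
$$H(\Pi)\le\sum_\omega\lambda_\omega+\mathbb E\sum_\omega\Pi_\omega\log\frac{\Pi_\omega}{\lambda_\omega}\le\lambda|\Omega|+qN+\sum_l\mathbb E\log f(\Theta_l,\Pi).\tag{4}$$

Next fix $l$ and a deterministic set $\Theta$ with $|\Theta|\le q$. Expand $\prod_{\omega\in\Theta}\Pi_\omega$, and group the elements of $\Theta$ according to the index $l'$ that supplies them. Independence gives
$$\mathbb E\Big[\prod_{\omega\in\Theta}\Pi_\omega\,\Big|\,V_l\Big]\le\sum_{\text{partitions of }\Theta}\ \prod_{\text{parts }E}\ \sum_{l'}\mathbb P[E\subseteq\Theta_{l'}\mid V_l].$$
For $E=\{\omega\}$, the inner sum is at most $\mathbb E\Pi_\omega+\delta\le\lambda_\omega$. For $|E|\ge2$, it is at most $2\delta\le\lambda^q\le\prod_{\omega\in E}\lambda_\omega$. There are at most $q^q$ partitions, so $\mathbb E[f(\Theta,\Pi)\mid V_l]\le q^q$.

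Apply the Donsker–Varadhan inequality, comparing with the law under which $\Theta_l$ and $\Pi$ are independent given $V_l$. This yields
$$I(\Theta_l;\Pi\mid V_l)\ge\mathbb E\log f(\Theta_l,\Pi)-q\log q .$$
Write $V=(V_1,\dots,V_N)$. Because the pairs $(V_l,\Theta_l)$ are independent,
$$H(\Pi\mid V)=I(\Theta_1,\dots,\Theta_N;\Pi\mid V)\ge\sum_lI(\Theta_l;\Pi\mid V)\ge\sum_lI(\Theta_l;\Pi\mid V_l).$$
Subtracting from (4) gives $I(V;\Pi)\le\lambda|\Omega|+(q+q\log q)N\le\lambda|\Omega|+q^2N$. ∎

## C Analysis of peeling

### C.1 Proof of Lemma 5

Call the given columns items, and let $g\le\min\{N,\rho B\}$ be their number. We use three events.

(i) *Every set of $t$ items occupies at least $2t$ cells.* Otherwise at least $t+1$ of its $3t$ choices repeat an earlier cell. The failure probability is at most
$$\sum_{t\ge1}\binom gt8^t(t/B)^{t+1}\le\frac1B\sum_{t\ge1}t(8e\rho)^t\le\frac1B .$$
On this event, every set of $t$ items has at least $t$ singly occupied cells. So at least a third of its items are alone in some cell.

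(ii) *In the graph joining items that share a cell, every component has fewer than $s$ items.* Counting spanning trees, and using $3e\rho\le\sqrt\rho$, bounds the failure probability by
$$\binom gs s^{s-2}(3/B)^{s-1}\le eN(3e\rho)^{s-1}\le e/N .$$

(iii) *For every set $E$ of items in a common cell, every name $a$, and every $j'\in E$ with $a(j')\ne a$,*
$$\Big|\sum_{j\in E}\beta_j^*\big(z(a(j))-z(a)\big)\Big|\ge N^{-3}|\beta^*_{j'}| .$$
For fixed $E$ and $a$, consider the largest such coefficient and condition on all other values of $z$. The failure probability is at most $2N^{-3}$. The expected number of non-empty sets $E$ is at most $3B((1+1/B)^g-1)\le6N$. Thus (iii) fails with probability at most $12/N$.

Assume (i)–(iii). The decoder maintains a residual equal to the sketch of the unprocessed items, plus a perturbation of at most $\tau'$ per row. Initially $\tau'=\tau$. In each round it processes every unprocessed name $a$ having a cell whose residual $(e_1,e_2,e_3)$ satisfies
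$$|e_3-z(a)e_1|\le2\tau'.\tag{5}$$
It estimates the table entry of $a$ by $(e_1,e_2)$. At the end of the round it subtracts the sketch of these estimates.

If (5) holds, then by (iii) every unprocessed item of another name in that cell has magnitude at most $4N^3\tau'$. The estimate is therefore accurate to $5N^4\tau'$, whether or not an item has the name $a$. The new perturbation is at most $\tau'+5N^5\tau'\le N^6\tau'$.

An item that is alone in a cell among the unprocessed items satisfies (5). By (i), each round processes at least a third of the remaining items of every component. By (ii), none remains after $\ell$ rounds. Names that were never processed are correctly assigned the value zero. ∎

### C.2 Proof of Proposition 1

Use the design with $r=1$, so that $N=p^3$, $a(j)=j$ and $s=O(L)$. Take the items to be the non-zero coefficients. Run the decoder from $\tau'=\tau_0$ with two changes: require $|e_1|>\tau'$ in addition to (5), and multiply $\tau'$ by $s$ after each round. Throughout, $\tau'\le s^\ell\tau_0=p^{o(1)}\sigma$, so $4N^3\tau'<\beta_{\min}$.

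By (iii), a cell passing both tests for the name $a$ contains the item $a$ and no other unprocessed item. Each estimate is then accurate to $\tau'$. A cell holds fewer than $s$ items, so the perturbation grows by a factor of at most $s$ per round, as the decoder assumes. As before, all items are processed within $\ell$ rounds. No other name is processed, and every estimate has the correct sign. ∎
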